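# The least favourable eigenvalue model for the distance-based classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the largest limiting misclassification rate of the distance-based classifier over all eigenvalue models and all directions of the mean difference, for a given signal-to-noise ratio $t$. The sample sizes tend to infinity and the two covariance matrices are comparable in a trace sense. The classes are Gaussian, or follow an independent factor model whose influential factors are normal. The largest rate is
$$\max_{0\le d\le1}P\{U_1(\sqrt d+\sqrt{1-d}\,U_2)>t\},$$
where $U_1,U_2$ are independent standard normal variables. A single spike attains it for every $t$. It equals the tail of $U_1U_2$ if and only if $t\ge t_*\approx2.537$. If the mean difference contributes negligibly to the variance, the usual normal formula is a valid bound at all levels in $[0.05,0.5)$, and it fails at levels up to $0.045$. Under the same condition we find the exact worst case for $k$ Gaussian classes with a common covariance matrix and equal sample sizes. For Gaussian classes with equal sample sizes and a level $\alpha\le0.15$, the required $t^2$ grows like $z_{\alpha/2}^2\log k$ if the covariance matrix is common, and like $(\log k)^2$ if it need not be.

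## 1. Introduction

In high-dimension, low-sample-size (HDLSS) data the sample covariance matrices are singular, so individuals are often classified by their Euclidean distances from the class means. A user of such a rule needs to know how many training samples keep its error below a given level. The known answers depend on the eigenvalue model. We give an answer that holds for all eigenvalue models at once and cannot be improved.

Let $\pi_1,\pi_2$ be $p$-variate classes with mean vectors $\mu_i$ and covariance matrices $\Sigma_i\ (\ge O)$. Let $\lambda_{1(i)}\ge\dots\ge\lambda_{p(i)}$ be the eigenvalues of $\Sigma_i$. From $\pi_i$ we have i.i.d. observations $x_{i1},\dots,x_{in_i}$, with sample mean $\bar x_i$ and unbiased sample covariance matrix $S_i$. The two samples and the individual $x_0$ to be classified are independent. Put
$$\mu=\mu_2-\mu_1,\qquad\Delta=\|\mu\|^2,\qquad n_{\min}=\min\{n_1,n_2\}.$$
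Throughout, $U_1,U_2,\dots$ are independent $N(0,1)$ variables with distribution function $\Phi$ and density $\phi$, and $\Phi(-z_\alpha)=\alpha$.

Chan and Hall (2009) and Hall and Pham (2010) studied a scale-adjusted distance-based classifier. Aoshima and Yata (2014) proved its asymptotic normality, and derived sample sizes that control its error, under the condition
$$\lambda_{1(i)}^2/\operatorname{tr}(\Sigma_i^2)\to0\quad\text{for }i=1,2.\tag{1.1}$$
This is the non-strongly spiked eigenvalue (NSSE) model of Aoshima and Yata (2018). In their strongly spiked eigenvalue (SSE) model, the ratio stays away from zero for at least one class. Aoshima and Yata (2019) estimated the ratio at between $0.269$ and $0.995$ in six microarray data sets.

The source paper [S] treated one dominant common spike and obtained the limit $U_1U_2$. For a general spectrum, there is the Chebyshev bound of Aoshima and Yata (2019). Minsker et al. (2021) gave exponential bounds with unspecified constants for a related Gaussian model. These results do not identify the worst spectrum or its error.

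We show that one spike is always worst, provided the mean difference may lean slightly towards it. We also find exactly when the law $U_1U_2$ of [S] is the worst case. Section 2 reviews the classifier, Section 3 treats two classes, and Section 4 treats several classes. Proofs are in the Appendix.

**Remark 1.1.** Our main tool, Theorem 3.1, is an extremal theorem for Gaussian quadratic forms. The closest earlier work is by Székely and Bakirov (2003), on tails of central forms, and by Abbe et al. (2013), on weighted sums of exponential variables. See also Roosta-Khorasani and Székely (2015) and Hallman (2024). We borrow their device of expressing derivatives in the weights by adding exponential variables, and Theorem 3.1(ii) adapts their argument. The main new step is Theorem 3.1(i): once a mean vector is allowed, the maximizer collapses to one dimension for every smooth S-shaped loss.

## 2. Distance-based classifier

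One assigns $x_0$ to $\pi_1$ if $W(x_0)<0$ and to $\pi_2$ otherwise, where
$$W(x_0)=\Big(x_0-\frac{\bar x_1+\bar x_2}2\Big)^T(\bar x_2-\bar x_1)-\frac{\operatorname{tr}(S_1)}{2n_1}+\frac{\operatorname{tr}(S_2)}{2n_2}.$$
Let $e(i)$ be the probability of misclassifying $x_0\in\pi_i$. For such $x_0$, the statistic $W(x_0)$ has mean $(-1)^i\Delta/2$ and variance
$$\delta_i^2=\kappa_i+\mu^T(\Sigma_i+\Sigma_{i'}/n_{i'})\mu,\qquad\kappa_i=\sum_{l=1}^2\Big\{\frac{\operatorname{tr}(\Sigma_i\Sigma_l)}{n_l}+\frac{\operatorname{tr}(\Sigma_l^2)}{2n_l(n_l-1)}\Big\},$$
where $i'\ne i$. The signal-to-noise ratio is
$$t_i=\Delta/(2\delta_i).$$

Limits are taken as $p\to\infty$ and $n_{\min}\to\infty$, with no relation between the rates. We write $a\in(0,\infty)$ if $a$ stays bounded away from $0$ and $\infty$. Chebyshev's inequality gives $e(i)\to0$ when $t_i\to\infty$, so the case of interest is $t_i\in(0,\infty)$. We use the following assumptions, for $i=1,2$.

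**(C-i)** An observation from $\pi_i$ has the form $\mu_i+\sum_{s=1}^{r_i}\gamma_{is}\zeta_{is}$ with $\gamma_{is}\in\mathbb R^p$. The factors $\zeta_{is}$ are independent, with mean $0$, variance $1$ and uniformly bounded fourth moments.

**(C-ii)** $\operatorname{tr}(\Sigma_1\Sigma_2)/\operatorname{tr}(\Sigma_i^2)\in(0,\infty)$.

**(C-iii)** $\gamma_{is}^T(\mu\mu^T+\Sigma_1/n_1+\Sigma_2/n_2)\gamma_{is}=o(\delta_i^2)$, uniformly over those $s$ for which $\zeta_{is}$ is not normal.

**(C-iv)** $\mu^T\Sigma_i\mu=o(\kappa_i)$.

Gaussian classes always satisfy (C-i) and (C-iii), and a common nonzero covariance matrix satisfies (C-ii). In this notation, the two known limits are as follows.

**Theorem 2.1 (Aoshima and Yata, 2014).** *Assume (1.1), (C-i), (C-ii) and (C-iv). Then $e(i)=\Phi(-t_i)+o(1)$.*

**Theorem 2.2 ([S]).** *Assume that $\lambda_{1(i)}^2/\operatorname{tr}(\Sigma_i^2)\to1$ for $i=1,2$, that $\lambda_{1(1)}/\lambda_{1(2)}\to1$, and that the inner product of the two first unit eigenvectors tends to $1$. Assume also (C-iv) and that the first principal component scores are normal. Then $e(i)=P(U_1U_2>t_i)+o(1)$.*

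**Remark 2.1.** We state the condition of [S] on $\mu$ in the form used in its proof. Assumption (C-iii) holds in the setting of Theorem 2.1. It also holds in the setting of Theorem 2.2 if the principal component scores are independent, which [S] does not require.

## 3. Worst-case misclassification rate

Put $C=\Sigma_1/n_1+\Sigma_2/n_2$ and $\sigma_i^2=\mu^T\Sigma_i\mu+\operatorname{tr}(\Sigma_iC)$. Let $Y_i=\Sigma_i^{1/2}y/\sigma_i$ with $y\sim N_p(\mu,C)$, so that $E\|Y_i\|^2=1$.

**Lemma 3.1.** *Assume (C-i) to (C-iii) and $t_i\in(0,\infty)$. Then $\sigma_i/\delta_i\to1$ and*
$$e(i)=E\,\Phi(-t_i/\|Y_i\|)+o(1).$$

We must therefore maximize $Ef_t(\|Y\|^2)$ over Gaussian vectors $Y$, where $f_t(q)=\Phi(-t/\sqrt q)$. For $q>0$,
$$f_t''(q)=\frac{t}{4\sqrt{2\pi}}\,q^{-7/2}e^{-t^2/(2q)}(t^2-3q).\tag{3.1}$$
Thus $f_t$ is convex and then concave, and convexity inequalities do not settle the problem.

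Let $\mathcal F$ be the class of bounded smooth functions $f$ on $\mathbb R$, with all derivatives bounded, such that for some $q_0>0$
$$f''>0\ \text{ on }(0,q_0),\qquad f''<0\ \text{ on }(q_0,\infty).$$
Extended by zero to $q\le0$, the function $f_t$ belongs to $\mathcal F$ with $q_0=t^2/3$. For $d\in[0,1]$ and $s\in(0,1]$, define
$$Q_d=(\sqrt d+\sqrt{1-d}\,U_2)^2,\qquad V_s=s\chi^2_m+(1-ms)\chi^2_1\quad(m=\lfloor1/s\rfloor),$$
with independent chi-square variables. Put $V_0=1$. The law of $V_s$ is continuous in $s\in[0,1]$.

**Theorem 3.1.** *Let $f\in\mathcal F$. Let $Y$ be a Gaussian vector of any finite dimension, with any mean and covariance matrix, such that $E\|Y\|^2=1$.*

*(i) We have $Ef(\|Y\|^2)\le\max_{0\le d\le1}Ef(Q_d)$.*

*(ii) If $EY=0$, then $Ef(\|Y\|^2)\le\max_{0\le s\le1}Ef(V_s)$.*

For $t>0$, define
$$\Psi(t)=\max_{0\le d\le1}P\{U_1(\sqrt d+\sqrt{1-d}\,U_2)>t\},\qquad\Psi_0(t)=\max_{0\le s\le1}E\,\Phi(-t/\sqrt{V_s}).$$
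Both functions are continuous and decrease strictly from $1/2$ to $0$. The main result is the following.

**Theorem 3.2.** *Assume (C-i) to (C-iii) and $t_i\in(0,\infty)$. Then*
$$e(i)\le\Psi(t_i)+o(1).$$
*For every $t>0$ and any rates of $p,n_1,n_2$, there are Gaussian classes with $\Sigma_1=\Sigma_2=\operatorname{diag}(\lambda,1,\dots,1)$ such that $t_i\to t$ and $e(i)\to\Psi(t)$ for $i=1,2$.*

*If (C-iv) also holds, then $e(i)\le\Psi_0(t_i)+o(1)$. This bound is attained for every $t$ by Gaussian classes that have a common covariance matrix and satisfy (C-iv).*

Next we locate the two laws of Section 2 on these curves. Let $K_0,K_1$ be the modified Bessel functions of the second kind. Let $t_*\approx2.537$ be the unique positive root of
$$tK_1(t)=3K_0(t).$$
Recall that $P(U_1U_2>t)=\pi^{-1}\int_t^\infty K_0(x)\,dx$, and put $\alpha_*=P(U_1U_2>t_*)\approx0.0166$.

**Theorem 3.3.** *(i) We have $\Psi(t)=P(U_1U_2>t)$ if and only if $t\ge t_*$. In that case $\Psi_0(t)=\Psi(t)$.*

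*(ii) We have $\Psi_0(t)=\Phi(-t)$ for $0<t\le1.645$, and $\Psi_0(t)>\Phi(-t)$ for $t\ge1.69$.*

Theorems 3.2 and 3.3 immediately give the following accuracy guarantee.

**Corollary 3.1.** *Let $0<\alpha<1/2$. Consider the least $c$ such that $\liminf t_i\ge c$ always implies $\limsup e(i)\le\alpha$.*

*(i) Under (C-i) to (C-iii), it is $\Psi^{-1}(\alpha)$. Under (C-i) to (C-iv), it is $\Psi_0^{-1}(\alpha)$.*

*(ii) For $\alpha\le\alpha_*$, both constants equal the upper $\alpha$ point of $U_1U_2$.*

*(iii) The second constant equals $z_\alpha$ for $\alpha\ge0.05$ and exceeds $z_\alpha$ for $\alpha\le0.045$.*

**Remark 3.1.** Under (C-iv), the required sample sizes are proportional to $c^2$. At the $5\%$ level, sample sizes calculated from Theorem 2.1 therefore remain valid without (1.1). At the $1\%$ level they do not, since one spike raises the error to about $2.1\%$. There one must replace $2.326$ by $2.984$, which requires about $65\%$ more samples.

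**Remark 3.2.** For $t<t_*$, the model of Theorem 2.2 becomes strictly worse if a suitable fraction of $\Delta$, of order $n_{\min}^{-1/2}$, is placed along the spike.

**Remark 3.3.** One cannot drop (C-iii). Suppose that the score of a single dominant spike is $\pm2$ with probability $1/8$ each and $0$ otherwise, and that (C-iv) holds. At $t=2.6$ the error tends to $\Phi(-1.3)/4>0.024$, which exceeds $\Psi(2.6)$.

## 4. Multiclass classification

Now take $k\ge2$ Gaussian classes with a common sample size $n\to\infty$. Following Aoshima and Yata (2014), assign $x_0$ to the class that minimizes $\|x_0-\bar x_l\|^2-\operatorname{tr}(S_l)/n$. Let $t_{1l}$ be the signal-to-noise ratio of the pair $(\pi_1,\pi_l)$ when $x_0\in\pi_1$. We compare three increasingly general models.

**(M-i)** The covariance matrices are equal and nonzero, and every pair satisfies (C-iv).

**(M-ii)** The covariance matrices are equal and nonzero.

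**(M-iii)** Every pair satisfies (C-ii).

For fixed $k$, let $\mathcal E_k(t)$ be the supremum of $\limsup e(1)$ over all sequences in the model with $\liminf\min_{l\ge2}t_{1l}\ge t$. Let $Z_1,\dots,Z_k$ be i.i.d. $N(0,1)$, independent of the $U_j$ and $V_s$, and put
$$M_k=\max_{2\le l\le k}(Z_l-Z_1)/\sqrt2.$$

**Theorem 4.1.** *Under (M-i), for all $k\ge2$ and $t>0$,*
$$\mathcal E_k(t)=\max_{0\le s\le1}P(M_k\sqrt{V_s}>t).$$
*For each $k$ and all sufficiently large $t$, this equals the single-spike rate $P(M_k|U_1|>t)$.*

Let $c_k(\alpha)=\inf\{t:\mathcal E_k(t)\le\alpha\}$ be the signal-to-noise ratio needed to guarantee the level $\alpha$.

**Theorem 4.2.** *Fix $0<\alpha\le0.15$. As $k\to\infty$,*
$$c_k(\alpha)^2\sim\begin{cases}z_{\alpha/2}^2\log k&\text{under (M-i) and under (M-ii)},\\(\log k)^2&\text{under (M-iii)}.\end{cases}$$

**Remark 4.1.** If (1.1) is added to (M-i), the worst rate is $P(M_k>t)$ and $c_k(\alpha)^2\sim\log k$. At the $5\%$ level, strong spikes thus cost nothing for two classes, but cost a factor tending to $3.84$ in sample size as $k\to\infty$. Theorem 4.2 also shows the importance of shared eigenspaces, as assumed in [S]. If each class may have its own spike, the order in $k$ changes.

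## Appendix

**Proof of Lemma 3.1.** By symmetry take $i=1$. Put $T_l=\|\bar x_l-\mu_l\|^2-\operatorname{tr}(S_l)/n_l$. As in [S], we write $W(x_0)+\Delta/2=\sigma_1L+T$, where
$$L=(x_0-\mu_1)^T(\bar x_2-\bar x_1)/\sigma_1,\qquad T=(T_1-T_2)/2-\mu^T(\bar x_2-\mu_2).$$
By (C-ii), $\operatorname{tr}(\Sigma_l^2)/n_l=O(\sigma_1^2)$. Also, $\mu^T\Sigma_2\mu\le\Delta\{\operatorname{tr}(\Sigma_2^2)\}^{1/2}$ and $\Delta=O(\delta_1)$. Hence
$$ET^2=\delta_1^2-\sigma_1^2=O(\sigma_1^2n_{\min}^{-1}+\Delta\sigma_1n_{\min}^{-1/2})=o(\delta_1^2).$$
So $\sigma_1/\delta_1\to1$ and $e(1)=P\{L\ge t_1+o_P(1)\}$.

We now use Lindeberg's method for multilinear forms, as in Mossel et al. (2010). Replace the non-normal factors in $L$ by normal ones, one at a time, and call the result $L^*$. At each step $L=A+B\zeta$, where $(A,B)$ is independent of the factor $\zeta$ being replaced. The variable $B$ is affine in independent factors, so $EB^4=O\{(EB^2)^2\}$. For a test function $\varphi$ with three bounded derivatives, Taylor's formula shows that the step changes $E\varphi(L)$ by $O\{(EB^2)^{3/2}\}$.

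For a factor of $x_{lj}$,
$$EB^2=\gamma_{ls}^T\Sigma_1\gamma_{ls}/(n_l^2\sigma_1^2)\le1/n_l.$$
For a non-normal factor of $x_0$, $EB^2=o(1)$ uniformly by (C-iii). The sum of $EB^2$ over all factors is at most $2$. Hence $E\varphi(L)-E\varphi(L^*)\to0$.

Conditioning on the training data gives $P(L^*>x)=E\Phi(-x/\|Y_1\|)$. For $x>0$, the derivative of this function has absolute value at most $1/x$. Approximating indicators by smooth functions completes the proof. ∎

Below, $X,X',X'',X_1,X_2,\dots$ are $\chi_2^2$ variables, independent of each other and of everything else.

**Lemma A.1.** *Let $\varphi$ be bounded and smooth, with all derivatives bounded. Let $Q=(\sqrt d+\sqrt w\,U_1)^2+R$, where $R$ is independent of $U_1$. For $d,w,u,v\ge0$,*
$$\partial_dE\varphi(Q)=E\varphi'(Q+wX),\tag{A.1}$$
$$\partial_wE\varphi(Q)=E\varphi'(Q+wX)+2d\,E\varphi''(Q+wX+wX'),\tag{A.2}$$
$$E\varphi(R+uX)-E\varphi(R+vX)=2(u-v)E\varphi'(R+uX+vX').\tag{A.3}$$

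*Proof.* For imaginary $z$,
$$Ee^{z(Q-R)}=(1-2wz)^{-1/2}\exp\{dz/(1-2wz)\},\qquad Ee^{zvX}=(1-2vz)^{-1}.$$
These give the identities for $\varphi(q)=e^{zq}$. Fourier inversion gives them for compactly supported $\varphi$. The general case follows by truncation and dominated convergence, applied to the integrated forms of (A.1) and (A.2). ∎

**Lemma A.2.** *Let $R=c+\sum_{j=1}^lv_j\xi_j$, where $c\ge0$, $l\ge1$ and $v_j>0$. Suppose the $\xi_j$ are independent, possibly noncentral, chi-square variables with at least three degrees of freedom. If $f\in\mathcal F$ and $Ef''(R)=0$, then*
$$Ef''(R+vX)<0\ \text{ for }v>0,\qquad Ef'''(R+vX)<0\ \text{ for }v\ge0.$$

*Proof.* A chi-square density with $\nu$ degrees of freedom and noncentrality $\theta$ is proportional to
$$q^{\nu/2-1}e^{-q/2}\prod_{r\ge1}(1+\theta q/j_r^2),$$
where the $j_r$ are the positive zeros of the Bessel function $J_{\nu/2-1}$. It is therefore log-concave for $\nu\ge2$. Convolution preserves log-concavity. So $R$ has a continuous log-concave density $\rho$, which is positive on $(c,\infty)$ and zero elsewhere. Since $Ef''(R)=0$, we have $q_0>c$.

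For a nondecreasing, nonconstant, $\rho$-integrable function $\ell$ on $(c,\infty)$,
$$\int f''\rho\,\ell=\int f''\rho\,\{\ell-\ell(q_0)\}<0.$$
Taking $\ell(q)=\rho(q-x)/\rho(q)$ gives $Ef''(R+x)<0$ for every $x>0$. This proves the first claim. By (A.3), it also proves the second claim for $v>0$. For $v=0$, take $\ell=-\rho'/\rho$ and integrate by parts. ∎

We also use the following identity between laws. For distinct $v_1,\dots,v_l\ge0$, partial fractions give
$$\mathcal L\Big(\sum_jv_jX_j\Big)=\sum_j\Big(\prod_{r\ne j}\frac{v_j}{v_j-v_r}\Big)\mathcal L(v_jX).\tag{A.4}$$
The coefficient of the largest $v_j$ is positive.

**Proof of Theorem 3.1.** (i) After diagonalizing the covariance matrix, $\|Y\|^2$ has the law of
$$Q=\sum_j(\sqrt{d_j}+\sqrt{w_j}\,U_j)^2,\qquad d_j,w_j\ge0,\quad\sum_j(d_j+w_j)=1.$$
Fix the dimension, and let $(d,w)$ maximize $F=Ef(Q)$ on this simplex. It suffices to show that the maximizing $Q$ has the law of some $Q_d$. Put
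$$g(v)=Ef'(Q+vX),\qquad h(u,v)=Ef''(Q+uX+vX').$$
By Lemma A.1,
$$\partial_{d_j}F=g(w_j),\qquad\partial_{w_j}F=g(w_j)+2d_jh(w_j,w_j),\qquad g(u)-g(v)=2(u-v)h(u,v).$$
Call $j$ active if $d_j+w_j>0$.

*Step 1: conditions at the maximum.* The partial derivatives in all positive variables are equal. Hence $g(w_j)$ is the same for all active $j$, and
$$h(w_j,w_r)=0\quad\text{if $j,r$ are active and }w_j\ne w_r.\tag{A.5}$$
If $w_j>0$ and $d_j>0$, equality of the two partial derivatives gives $h(w_j,w_j)=0$. If $w_j>0$ and $d_j=0$, replace $(d_j,w_j)$ by $(\varepsilon,w_j-\varepsilon)$. Then $dF/d\varepsilon=-2\varepsilon\{h(w_j,w_j)+o(1)\}$ as $\varepsilon\downarrow0$. By maximality,
$$h(w_j,w_j)\ge0\ \text{ if }w_j>0,\quad\text{with equality if also }d_j>0.\tag{A.6}$$

*Step 2: all active $w_j$ are equal.* Let $a=\max_jw_j$. If $a=0$, then $Q=1=Q_1$ and we are done. Let $a>0$, and suppose that the active $w_j$ take further distinct values $v_1,\dots,v_l<a$, with $l\ge1$. Put
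$$R=Q+aX+\sum_{j=1}^lv_jX_j.$$
Every positive weight now carries at least three degrees of freedom, so $R$ has the form required in Lemma A.2.

By (A.4), $Ef''(R)$ is a linear combination of the $h(a,v_j)$. It is zero by (A.5). Applying (A.4) to $aX'+\sum_jv_jX_j$ shows in the same way that $Ef''(R+aX')$ is a positive multiple of $h(a,a)$. It is nonnegative by (A.6), which contradicts Lemma A.2.

*Step 3: only one index is active.* Let the active indices be $1,\dots,m$, all with weight $a>0$. The law of $Q$ now depends on the $d_j$ only through their sum, so we may take $d_j=0$ for $j\ge2$. Suppose $m\ge2$.

First, $h(a,a)=0$. If $d_1>0$, this is (A.6). If $d_1=0$, replace $(w_1,w_2)$ by $(a+\varepsilon,a-\varepsilon)$. Then
$$dF/d\varepsilon=4\varepsilon\{h(a,a)+o(1)\}.\tag{A.7}$$
So $h(a,a)\le0$, and (A.6) gives equality.

Now replace $(d_1,w_2)$ by $(d_1+\varepsilon,a-\varepsilon)$, and call the new form $Q^\varepsilon$. Then
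$$dF/d\varepsilon=2\varepsilon\eta(\varepsilon),\qquad\eta(\varepsilon)=Ef''\{Q^\varepsilon+aX+(a-\varepsilon)X'\}.$$
Put $R=Q+aX+aX'$, so that $\eta(0)=Ef''(R)=0$. In $\eta$, the parameter $d_1$ increases at unit rate, while three central squares lose weight at unit rate. By (A.1), (A.2) and Lemma A.2,
$$\eta'(0)=(1-3)\,Ef'''(R+aX'')>0.$$
Thus $F$ increases for small $\varepsilon>0$, a contradiction. So $m=1$, which proves (i).

(ii) Maximize $F$ subject to $d_j=0$ for all $j$. Then (A.5) still holds. Let $v_1>\dots>v_l$ be the distinct positive weights. If $l=1$, then $Q$ has the law of some $V_{1/m}$.

Let $l\ge2$ and put $R=Q+\sum_jv_jX_j$. By (A.4) and (A.5),
$$Ef''\Big(Q+\sum_{j\in I}v_jX_j\Big)=0\quad\text{whenever }|I|\ge2.$$
If $l\ge3$, this and (A.3) give $Ef''(R)=Ef'''(R)=0$, contrary to Lemma A.2. So $l=2$. Then (A.3) and Lemma A.2 give
$$h(v_2,v_2)=h(v_1,v_2)-2(v_1-v_2)Ef'''(R+v_2X)>0.$$
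If $v_2$ occurred twice, splitting those two weights as in (A.7) would increase $F$. Hence $v_2$ occurs once, and $Q$ has the law of $V_{v_1}$. ∎

**Proof of Theorem 3.2.** The first bound follows from Lemma 3.1 and Theorem 3.1(i). Under (C-iv), $\|EY_i\|\to0$. Since $f_t'$ is bounded uniformly for $t$ away from zero, centring and renormalizing $Y_i$ changes $Ef_{t_i}(\|Y_i\|^2)$ by $o(1)$. The second bound then follows from Theorem 3.1(ii).

For attainment, put $\nu=1/n_1+1/n_2$ and choose $\lambda$ with $\lambda^2\nu/p\to\infty$. Fix $d<1$. Take $\Sigma_1=\Sigma_2=\operatorname{diag}(\lambda,1,\dots,1)$ and $\mu=(b_1,b_2,0,\dots,0)^T$, where
$$b_1^2=\frac{\lambda\nu d}{1-d},\qquad b_1^2+b_2^2=\Delta=2t\lambda\sqrt{\frac\nu{1-d}}.$$
This is possible for large $n_{\min}$, because $b_1^2/\Delta=O(\sqrt\nu)$. Then $\delta_i^2\sim\sigma_i^2\sim\lambda^2\nu/(1-d)$ and $t_i\to t$. Moreover, $\|Y_i\|^2$ converges in law to $Q_d$. Hence $e(i)\to Ef_t(Q_d)$. The value at $d=1$ is obtained by letting $d\uparrow1$ slowly.

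For $\Psi_0$, fix $s>0$ and put $m=\lfloor1/s\rfloor$. Let the common covariance matrix have $m$ eigenvalues $\lambda\sqrt s$, one eigenvalue $\lambda\sqrt{1-ms}$, and all other eigenvalues $1$. Place $\mu$ in the last eigenspace, with $\Delta=2t\lambda\sqrt\nu$. Then (C-iv) holds, $t_i\to t$, and $\|Y_i\|^2$ converges in law to $V_s$. For $s=0$, let $s\downarrow0$ slowly. ∎

**Proof of Theorem 3.3(i).** Put $w=1-d$, $G(d)=Ef_t(Q_d)$ and $R_d=Q_d+wX+wX'$. By Lemma A.1,
$$G'(d)=-2d\,Ef_t''(R_d).\tag{A.8}$$
Here $R_0\sim\chi^2_5$. By (3.1) and the formula $\int_0^\infty q^{a-1}e^{-(q+t^2/q)/2}dq=2t^aK_a(t)$, the number $Ef_t''(R_0)$ is a positive multiple of $tK_1(t)-3K_0(t)$.

The ratio $tK_1/K_0$ has derivative $t(K_1^2-K_0^2)/K_0^2>0$ and tends to infinity. At $t=2.5$ it equals $2.96\ldots$. So $t_*$ exists, is unique, and exceeds $2.5$. If $t<t_*$, then (A.8) is positive for small $d>0$, and $\Psi(t)>G(0)=P(U_1U_2>t)$.

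Let $t\ge t_*$. We show that $Ef_t''(R_d)\ge0$ for $0<d<1$. The density of $R_d$ satisfies
$$\rho_d(q)\propto q^{3/2}e^{-q/(2w)}A(\sqrt{dq}/w),\qquad A(z)=\sum_{j\ge0}\frac{(z^2/4)^j}{j!\,(5/2)_j}.$$
The series gives $A'/A\le z/5$. Also $A'/A\le1$, because $A$ is the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^5$.

*Case $w\ge1/5$.* The first bound gives
$$\frac{q\rho_d'(q)}{\rho_d(q)}\le\frac32-\frac q{2w}+\frac{dq}{10w^2}\le\frac32-\frac q2.\tag{A.9}$$
So $\ell=\rho_d/\rho_0$ is nonincreasing, and $Ef_t''(R_d)\ge\ell(q_0)Ef_t''(R_0)\ge0$.

*Case $w<1/5$.* For $q\ge1$,
$$\frac{\sqrt q-\sqrt d}{w}=\frac{\sqrt q-1}{w}+\frac1{1+\sqrt d}\ge5\sqrt q-4.5.$$
The second bound, together with $2.25\sqrt q\le2+0.64q$, gives
$$\frac{q\rho_d'(q)}{\rho_d(q)}\le1.5-2.5q+2.25\sqrt q\le3.5-1.86q\qquad(q\ge1).\tag{A.10}$$
Since $q_0=t^2/3>25/12$, the function $\rho_d(q_0x)x^{-7/2}e^{3.87x}$ is nonincreasing for $x\ge1/2$. Also $f_t''>0$ on $(0,q_0/2)$. By (3.1), $Ef_t''(R_d)$ is therefore at least a positive multiple of
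$$\int_{1/2}^\infty(1-x)e^{\omega(x)}dx,\qquad\omega(x)=(1-x)(3.87-1.5/x).$$
Using $e^\omega\ge1+\omega$, the integral over $[1/2,1]$ is at least
$$\frac18+\frac{3.87}{24}-1.5\Big(\log2-\frac58\Big)>0.183.$$
For $x>1$ we have $\omega(x)\le-2.37(x-1)$, so the remaining integral is at least $-2.37^{-2}>-0.179$. The sum is positive.

Thus $G$ is nonincreasing and $\Psi(t)=G(0)$. Finally, $G(0)=Ef_t(V_1)\le\Psi_0(t)\le\Psi(t)$, where the last inequality is Theorem 3.1(i). ∎

**Proof of Theorem 3.3(ii).** We have $Ef_t(V_{1/2})=e^{-\sqrt2t}/2$. At $t=1.69$ this is $0.0458\ldots$, while $\Phi(-t)=0.0455\ldots$. The function $\Phi(-t)e^{\sqrt2t}$ decreases for $t\ge\sqrt2$. This proves the second assertion.

For the first assertion, let $V=\sum_jw_jU_j^2$ with $w_j\ge0$ and $\sum_jw_j=1$. Since $V_0=1$, it suffices to show that $Ef_t(V)\le f_t(1)$ for $t\le1.645$.

*Step 1: a moment inequality.* Tilt the law by $e^{-V}$. The $U_j$ become independent $N(0,r_j)$ variables with $r_j=1/(1+2w_j)$. The tilted mean of $V$ is $m=\sum_jw_jr_j$. Its tilted variance is
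$$2\sum_jw_j^2r_j^2=\sum_jw_jr_j(1-r_j)\le m(1-m),$$
by concavity. Hence
$$E\{(V-1)Ve^{-V}\}\le0.\tag{A.11}$$

*Step 2: a majorant.* Let $t=1.645$, $f=f_t$ and $b=0.04056$, and put
$$D(q)=f(1)+(q-1)\{f'(1)-b+bqe^{1-q}\}-f(q).$$
Here $f(1)\approx0.0499849$, $f'(1)\approx0.0848086$ and $q_0\approx0.902$. We claim that $D\ge0$ on $(0,\infty)$. We have
$$D''(q)=be^{1-q}(q-1)(q-4)-f''(q),$$
which is positive on $[q_0,1]$ and on $[4,\infty)$. On $(0,q_0)$ and $(1,4)$, its zeros are those of $\Lambda(q)=\log\{be^{1-q}(q-1)(q-4)/f''(q)\}$. By (3.1),
$$\Lambda'(q)=\frac{1-q_0}{(q-1)(q-q_0)}-\frac1{4-q}-1+\frac7{2q}-\frac{t^2}{2q^2}.$$
This is strictly decreasing on $(1,4)$, because $t^2<7/2$. On $(0,q_0)$, the function $q^2\Lambda'(q)$ is strictly increasing: its first term increases, and the other terms have total derivative at least $-7/9-2+7/2>0$.

By Rolle's theorem, $D''$ has at most four zeros. So $D'$ has at most five zeros, and $D$ has at most three local minima. One is at $q=1$, where $D=D'=0$. Direct evaluation gives the following values, each to within $0.1$.

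| $q$ | 0.19 | 0.20 | 0.21 | 3.2 | 3.3 | 3.4 |
|---|---|---|---|---|---|---|
| $10^5D(q)$ | 3.1 | 2.6 | 3.7 | 7.6 | 3.3 | 4.4 |

The other two local minima therefore lie in $[0.19,0.21]$ and $[3.2,3.4]$. On the first interval $D''\le4eb<0.45$. On the second, $D''\le-f''<0.014$. Between neighbouring table points in these intervals, $D$ falls below its chord by at most
$$0.45(0.01)^2/8<0.6\times10^{-5}\quad\text{and}\quad0.014(0.1)^2/8<1.8\times10^{-5},$$
respectively. So both minima are positive. Since $D'(0+)<0$ and $D(q)\to\infty$ as $q\to\infty$, the claim follows. Taking expectations and using (A.11) gives $Ef_t(V)\le f_t(1)$ at $t=1.645$.

*Step 3: smaller $t$.* Put $H(t)=Ef_t(V)-\Phi(-t)$, so that $H(0+)=H(\infty)=0$. The function
$$H'(t)/\phi(t)=1-E\big[V^{-1/2}\exp\{t^2(1-V^{-1})/2\}\big]$$
is concave in $t^2$. So $\{t:H'(t)\ge0\}$ is an interval. If $H(\tau)>0$, this interval meets $(0,\tau)$. Beyond $\tau$, the function $H$ is then nondecreasing for a while, possibly not at all, and afterwards decreases strictly to zero. Hence $H>0$ on $[\tau,\infty)$. By Step 2, this is impossible for $\tau\le1.645$. ∎

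**Proof of Theorem 4.1.** Pass to a subsequence along which each $t_{1l}$ converges in $[t,\infty]$. Classes with $t_{1l}\to\infty$ contribute $o(1)$ to $e(1)$. For each remaining class, let $L_l$ be the variable $L$ in the proof of Lemma 3.1 for the pair $(\pi_1,\pi_l)$. In all three models, that proof gives
$$e(1)=P(L_l>t_{1l}\text{ for some remaining }l)+o(1).\tag{A.12}$$

Suppose the covariance matrix $\Sigma$ is common, and put $V=(x_0-\mu_1)^T\Sigma(x_0-\mu_1)/\operatorname{tr}(\Sigma^2)$. This is a central Gaussian quadratic form with mean one. Given $x_0$, the variables $(x_0-\mu_1)^T(\bar x_l-\mu_l)$ are i.i.d. $N(0,V\operatorname{tr}(\Sigma^2)/n)$. Hence
$$L_l=A_l+b_l\sqrt V\,(Z_l-Z_1)/\sqrt2.\tag{A.13}$$
Here $0\le b_l\le1$, the variable $A_l\sim N(0,1-b_l^2)$ is a function of $x_0$, and the $Z_l$ are independent of $x_0$.

Under (M-i), $b_l\to1$. So $e(1)\le Ef(V)+o(1)$, where $f(q)=P(M_k\sqrt q>t)$. Equality holds when all $t_{1l}\to t$.

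We check that $f\in\mathcal F$. The maximum of $Z_2,\dots,Z_k$ has the log-concave density $(k-1)\phi\Phi^{k-2}$. So $M_k$ has a positive, smooth, log-concave density $\psi$, and $\psi$ and its derivatives decay faster than any power. Hence $f$, extended by zero, is smooth with bounded derivatives. Moreover,
$$f'(q)=r^3\psi(r)/(2t^2),\qquad r=t/\sqrt q.$$
The logarithmic derivative of $r^3\psi(r)$ decreases strictly from $+\infty$ to negative values. So $f''$ has the required signs.

Theorem 3.1(ii) now gives the upper bound. It is attained by the last construction in the proof of Theorem 3.2, with the means at the vertices of a regular simplex in the unit eigenspace.

For the last assertion, Theorem 3.1(i) and (A.8), applied to $f$, show that it suffices to prove $Ef''(R_d)\ge0$ for all $d<1$. The density $\rho_d$ is log-concave, and its mode $m$ is at most $3$ by (A.9) and (A.10). Its mean is at most $5$. Hence $P(R_d\le20)\ge3/4$. Also $\rho_d(20)\int_3^{20}q\,dq\le5$, so that $20\rho_d(20)<0.52$.

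The function $f'(q)/q$ is proportional to $r^5\psi(r)$. For large $t$, it is therefore nondecreasing in $q\in(0,20]$. For such $t$,
$$Ef''(R_d)\ge-\int_0^{20}f'\rho_d'\ge-\frac{f'(m)}m\int_0^{20}q\rho_d'(q)\,dq=\frac{f'(m)}m\{P(R_d\le20)-20\rho_d(20)\}>0.\quad∎$$

**Proof of Theorem 4.2.** We have $M_k/\sqrt{\log k}\to1$ in probability. Taking $s=1$ in Theorem 4.1 gives, under (M-i) and hence under (M-ii),
$$\liminf_{k\to\infty}\mathcal E_k(y\sqrt{\log k})\ge2\Phi(-y)\qquad(y>0).$$

For the upper bound under (M-ii), let $y>x\ge\sqrt2$. Székely and Bakirov (2003) proved that a nonnegative central Gaussian quadratic form $V$ with mean one satisfies $P(V>u)\le P(\chi_1^2>u)$ for $u\ge1.54$. Thus $P(V>x^2)\le2\Phi(-x)$. On the event $V\le x^2$, (A.13) gives
$$L_l\le\max_{\pm}\big(A_l\pm b_lxZ_l/\sqrt2\big)+x|Z_1|/\sqrt2.$$
Each variable inside the maximum is centred normal with variance at most $x^2/2$. Split the threshold $y\sqrt{\log k}$ into the parts $\frac12(y\pm x)\sqrt{\log k}$. The union bound then gives
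$$\mathcal E_k(y\sqrt{\log k})\le2\Phi(-x)+2k^{1-(x+y)^2/(4x^2)}+2\Phi\Big(-\frac{(y-x)\sqrt{\log k}}{\sqrt2\,x}\Big).$$
Let $k\to\infty$ and then $x\uparrow y$. This shows that $\mathcal E_k(y\sqrt{\log k})\to2\Phi(-y)$ for every $y>\sqrt2$. Since $z_{\alpha/2}>\sqrt2$ for $\alpha\le0.15$, the first assertion follows.

Under (M-iii), we show that for $t\ge t_*$
$$1-\{1-P(U_1U_2>t)\}^{k-1}\le\mathcal E_k(t)\le(k-1)P(U_1U_2>t).\tag{A.14}$$
The upper bound follows from Theorems 3.2 and 3.3(i) and the union bound.

For the lower bound, let $h_2,\dots,h_k$ be orthonormal. For fixed $\lambda>0$, take
$$\Sigma_1=\sum_{l=2}^kh_lh_l^T,\qquad\Sigma_l=\Sigma_1+\lambda h_lh_l^T\quad(l\ge2).$$
Then (M-iii) holds. Choose the means orthogonal to all $h_l$, with $t_{1l}=t$. The law of $(L_2,\dots,L_k)$ does not depend on $n$. As $\lambda\to\infty$, it converges to the law of $k-1$ independent copies of $U_1U_2$. With (A.12), this proves (A.14).

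Finally, $\log P(U_1U_2>t)\sim-t$ as $t\to\infty$. So (A.14) gives $c_k(\alpha)\sim\log k$. ∎

## References

[S] The source paper, on the asymptotic distribution of the distance-based classifier under a strongly spiked eigenvalue model (Lemma 3.1, Theorem 3.2 and Remark 3.1 there).

Abbe, E., Huang, S.-L. and Telatar, E. (2013). Proof of the outage probability conjecture for MISO channels. *IEEE Trans. Inform. Theory* 59, 2596–2602.

Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Ann. Inst. Statist. Math.* 66, 983–1010.

Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statist. Sinica* 28, 43–62.

Aoshima, M. and Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. *Ann. Inst. Statist. Math.* 71, 473–503.

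Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika* 96, 469–478.

Hall, P. and Pham, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *Ann. Statist.* 38, 1071–1093.

Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

Minsker, S., Ndaoud, M. and Shen, Y. (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model: a new take on robust interpolation. arXiv:2111.07041.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 295–341.

Roosta-Khorasani, F. and Székely, G. J. (2015). Schur properties of convolutions of gamma random variables. *Metrika* 78, 997–1014.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 184–202.
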